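# A restoration-free Newton method for inequality constraints: polynomially many slow local steps under strong second-order sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a second-order version of the Burke–Han modified subproblem for programs with $m$ inequality constraints and $M$-Lipschitz Hessians. The algorithm has no restoration phase. If its iterates are bounded, every accumulation point is a KKT point, a non-MFCQ point or an infeasible stationary point. Suppose that one such point satisfies the strong second-order sufficient condition, with modulus $\mu$, for all its Fritz John multipliers. We prove that the errors in the local phase satisfy Newton's inequality $e_{k+1}\le 64(M/\mu)e_k^2$ with at most $O(m^2\log(2m)+\log\log(4\kappa))$ exceptions, where $\kappa$ is a bound on the Hessians divided by $\mu$. No constraint qualification, strict complementarity or feasibility is assumed. Every local step has order at least $3/2$, and for strongly convex data we obtain a global iteration bound. Conversely, no deterministic method can guarantee an order above $3/2$ during its first $m-1$ steps. The number of exceptions must therefore grow at least linearly in $m$.

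**Mathematical subject classification:** 65K05, 90C30, 90C55, 90C60.

**Key words:** restoration phase, degenerate constraints, least constraint violation, quadratic convergence, evaluation complexity.

## 1 Introduction

The subject of this paper is the inequality constrained problem

$$
(\mathrm{NLP})\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i\in\mathcal I=\{1,\dots,m\},
$$

where $m\ge1$ and $f,c_i:\mathbb R^n\to\mathbb R$ have Lipschitz continuous Hessians. The feasible set $X$ may be empty. Affine equality constraints can be eliminated beforehand. Nonlinear ones are not treated here.

The linearized constraints of a sequential quadratic programming (SQP) method can be inconsistent. Burke and Han [5] proposed to shift them by their least attainable violation. Shen, Xue and Pu [18] placed this subproblem in a filter method and thereby removed the restoration phase. Their convergence theorem assumes no constraint qualification and allows three outcomes: a Karush–Kuhn–Tucker (KKT) point, a feasible point where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, or an infeasible stationary point. It gives no rate.

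Fast convergence has been studied for these outcomes separately. The stabilized SQP method of Wright [21] needs no constraint qualification when it starts near a primal-dual solution satisfying a second-order condition (see Fernández and Solodov [9]). With quadratic models of the constraints, Anitescu [1] obtained order $3/2$ under MFCQ and quadratic growth. Fukushima, Luo and Tseng [10] obtained order two for convex programs under Slater's condition and a second-order condition. Byrd, Curtis and Nocedal [6], Burke, Curtis and Wang [4], and Dai, Liu and Sun [7] proved fast convergence to regular infeasible stationary points. Optimization over the points of least violation was studied by Dai and Zhang [8].

The constants in these rates depend on the multipliers or on a regularity modulus of the constraints. They can deteriorate without bound when the problem is almost infeasible or some constraint gradients are almost dependent. For the subproblem of [5, 18] this loss really occurs, as Example 1 shows. We ask how many iterations degeneracy must cost in the worst case.

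Let $e_k$ be the distance from the $k$th iterate to the limit. We prove the following results.

- Near a stationary point of any of the three types that satisfies the strong second-order condition (A3), our algorithm obeys the inequality of the unconstrained Newton method, $e_{k+1}\le64(M/\mu)e_k^2$, with at most
$$O\big(m\min\{m,n\}\log(2m)+\log\log(4\kappa)\big)$$
exceptions (Theorem 4.4). This count is independent of the constraint gradients. The neighborhood depends only on $M$ and the constants in (A3).
- If all the functions are strongly convex, we obtain an iteration bound from any starting point. It contains no multiplier bound, Slater margin or Hoffman constant (Corollary 4.5).
- The exceptional steps still have order $3/2$. No deterministic method can guarantee a higher order uniformly in $m$, or avoid an additive cost linear in $m$, even on feasible strongly convex problems (Theorem 5.1).

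We know of no published bound on the cost of degeneracy in terms of the number of constraints. Our subproblem is harder than a QP, and the bounds count evaluations and subproblems, not arithmetic operations.

Several ingredients are borrowed. The cubic models and the argument for the initial phase follow Nesterov and Polyak [16]. Upper models of constraints come from Auslender, Shefi and Teboulle [3]. At feasible points our step is essentially that of Nabou and Necoara [14], who assume MFCQ and a feasible start. Square-root stability estimates are well known (see Gfrerer and Klatte [11]).

The main new step combines a version of Hoffman's lemma [12] that ignores small scales with a bound on the number of scales. That bound uses a pigeonhole argument in the manner of Siegel's lemma and of Strassen [19]. Counting exceptional events also recalls the work of Vavasis and Ye [20] on linear programming.

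Section 2 describes the algorithm and Section 3 proves its global convergence. Section 4 contains the main theorem. Section 5 gives an example and the lower bound.

## 2 Algorithm

Norms are Euclidean or induced by the Euclidean norm, and $\log$ means $\log_2$. Write $c_0=f$, let $W$ be the unit simplex of $\mathbb R^{m+1}$, and put

$$
V(x)=\max\{0,c_1(x),\dots,c_m(x)\},\qquad \mathcal L(x,w)=\sum_{i=0}^m w_ic_i(x).
$$

For $w\in W$, let $\operatorname{supp}w=\{i:w_i>0\}$. Derivatives of $\mathcal L$ are taken with respect to $x$.

**Definition 1.** A point $x$ is *stationary*, with multiplier $w\in W$, if

$$
\nabla\mathcal L(x,w)=0,\qquad w_0V(x)=0,\qquad c_i(x)=V(x)\quad(i\in\mathcal I\cap\operatorname{supp}w). \tag{2.1}
$$

If $w_0>0$, then $x$ is a KKT point. If $w_0=0$ and $V(x)=0$, then MFCQ fails at $x$. If $V(x)>0$, then $0\in\partial V(x)$. These are the three outcomes of [18], with the violation measured in the maximum norm.

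At the iterate $x_k$ and for a weight $\sigma>0$, define

$$
q_i(d)=c_i(x_k)+\nabla c_i(x_k)^Td+\tfrac12d^T\nabla^2c_i(x_k)d+\tfrac\sigma3\|d\|^3,\qquad 0\le i\le m,
$$

and $\widehat V(d)=\max\{0,q_1(d),\dots,q_m(d)\}$. The Burke–Han construction applied to these models gives the shift $\Phi=\min_d\widehat V(d)$ and the subproblem

$$
\min q_0(d)\quad\text{s.t.}\quad q_i(d)\le\Phi,\quad i\in\mathcal I. \tag{2.2}
$$

A global solution of (2.2) is more than we need.

**Definition 2.** A step $d$ is *admissible* if

1. it satisfies (2.1), for some $w\in W$, with $q_i,\widehat V$ in place of $c_i,V$;
2. $\widehat V(d)\le V(x_k)$;
3. $q_0(d)\le f(x_k)$ when $V(x_k)=0$.

Since $\widehat V$ is continuous and coercive, (2.2) has a solution, and every solution is admissible. Indeed, the first condition is the optimality condition for $\widehat V$ when $\Phi>0$, and the Fritz John condition when $\Phi=0$. The other two follow by comparison with $d=0$.

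**Algorithm 2.1.**

**Step 1. Initialization.** Choose $x_0$ and $\sigma_0>0$. Set $k=0$ and $\sigma=\sigma_0$.

**Step 2. Trial step.** Compute an admissible step $d$.

**Step 3. Termination.** If $d=0$, stop.

**Step 4. Acceptance.** Test whether

$$
c_i(x_k+d)\le q_i(d)-\tfrac\sigma6\|d\|^3,\qquad 0\le i\le m. \tag{2.3}
$$

If not, double $\sigma$ and return to Step 2.

**Step 5. Update.** Set $d_k=d$ and $x_{k+1}=x_k+d_k$. Increase $k$ by one and return to Step 2.

**Remark 1.** If the algorithm stops, then $x_k$ is stationary. We then extend the sequence by zero steps, which are admissible and satisfy (2.3).

**Remark 2.** The same subproblem is used at feasible and infeasible points, and it is convex whenever (NLP) is. The algorithm needs no penalty parameter, filter, multiplier estimate or problem constant.

## 3 Global convergence

The following assumption is used throughout Sections 3 and 4.

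**(A1)** The Hessians of $c_0,\dots,c_m$ are Lipschitz continuous on $\mathbb R^n$ with a constant $M$, chosen so that $M\ge\sigma_0$.

**Definition 3.** For $\ell\ge0$, a point $y$ is *$\ell$-stationary*, with multiplier $w\in W$, if

$$
\|\nabla\mathcal L(y,w)\|\le3M\ell^2,\qquad w_0V(y)=0,\qquad c_i(y)\ge V(y)-M\ell^3\quad(i\in\mathcal I\cap\operatorname{supp}w).
$$

This property is preserved when $\ell$ increases.

**Lemma 3.1.** *Let (A1) hold. Then $\sigma\le2M$ throughout, so at most $\log(2M/\sigma_0)$ trial steps are rejected. Each $x_{k+1}$ is $\|d_k\|$-stationary.*

**Proof.** Taylor's theorem gives

$$
\big|c_i(x_k+d)-q_i(d)+\tfrac\sigma3\|d\|^3\big|\le\tfrac M6\|d\|^3 .
$$

Thus (2.3) holds whenever $\sigma\ge M$, and so $\sigma\le2M$. Consequently, for every $d$,

$$
q_i(d)\le c_i(x_k+d)+M\|d\|^3,\qquad \|\nabla q_i(d)-\nabla c_i(x_k+d)\|\le3M\|d\|^2. \tag{3.1}
$$

Let $w$ be the multiplier of $d_k$. The gradient condition of Definition 3 follows from (3.1). By (2.3), $V(x_{k+1})\le\widehat V(d_k)$, and hence $w_0V(x_{k+1})=0$. For $i\in\mathcal I\cap\operatorname{supp}w$ we have $q_i(d_k)=\widehat V(d_k)\ge V(x_{k+1})$, so (3.1) gives the last condition. □

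**Theorem 3.2.** *Let (A1) hold and let $\{x_k\}$ be bounded. Then $\sum_k\|d_k\|^3<\infty$, and every accumulation point is stationary.*

**Proof.** If $x_{k+1}\notin X$, admissibility and (2.3) give

$$
V(x_{k+1})\le V(x_k)-\tfrac{\sigma_0}6\|d_k\|^3.
$$

If $x_k\in X$, they give $x_{k+1}\in X$ and

$$
f(x_{k+1})\le f(x_k)-\tfrac{\sigma_0}6\|d_k\|^3.
$$

At most one index belongs to neither case. Summation proves the first assertion. The second follows from Lemma 3.1 by passing to the limit, since $W$ is compact. □

An explicit bound from any starting point is available under a convexity assumption.

**(A2)** Each of $c_0,\dots,c_m$ is $\mu$-strongly convex, with $\mu>0$.

Under (A2), the function $\psi=\max_{i\in\mathcal I}c_i$ has a unique minimizer $x^\psi$. Let $x^*$ be the solution of (NLP) if $X\ne\emptyset$, and let $x^*=x^\psi$ otherwise. In both cases $x^*$ is stationary and minimizes $V$. Put $e_k=\|x_k-x^*\|$ and

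$$
\Delta=\max\Big\{\psi(x_0)-\psi(x^\psi),\ \max_Xf-f(x^*)\Big\},
$$

where the second term is omitted if $X=\emptyset$.

**Lemma 3.3.** *Let (A1) and (A2) hold. Then $d_k$ solves (2.2), and $e_{k+1}^2\le(2M/\mu)e_k^3$ for all $k$.*

**Proof.** Let $w$ be the multiplier of $d_k$. The function $\sum_iw_iq_i$ is $\mu$-strongly convex and is minimized at $d_k$. Hence every $d\ne d_k$ has $q_i(d)>q_i(d_k)$ for some $i\in\operatorname{supp}w$. If $i\in\mathcal I$, then $\widehat V(d)>\widehat V(d_k)$. If $i=0$, then $\widehat V(d_k)=0$ and $q_0(d)>q_0(d_k)$. So $d_k$ solves (2.2).

Next, $q_i(d_k)\ge c_i(x^*)$ for every $i\in\operatorname{supp}w$. For $i\in\mathcal I$ this follows from $q_i(d_k)\ge V(x_{k+1})\ge V(x^*)$. For $i=0$, the point $x_{k+1}$ is feasible and $q_0(d_k)\ge f(x_{k+1})\ge f(x^*)$. Strong convexity and (3.1) now give

$$
\tfrac\mu2e_{k+1}^2\le\sum_iw_i\big(q_i(x^*-x_k)-q_i(d_k)\big)\le Me_k^3.\qquad\square
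$$

**Theorem 3.4.** *Let (A1) and (A2) hold. There is an index $k_1\le20(M^2\Delta/\mu^3)^{1/4}+23$ such that*

$$
e_k\le\frac{\mu}{2M}\,4^{-(3/2)^{k-k_1}}\qquad(k\ge k_1).
$$

**Proof.** If $x_k\notin X$, put $z=x^\psi$ and $\gamma_k=\psi(x_k)-\psi(z)$. If $x_k\in X$, put $z=x^*$ and $\gamma_k=f(x_k)-f(z)$. The monotonicity shown in the proof of Theorem 3.2 gives $\gamma_k\le\Delta$. Set $\theta_k=(2M^2\gamma_k/\mu^3)^{1/4}$. By strong convexity,

$$
R:=\|x_k-z\|\le\mu\theta_k^2/M,\qquad e_k\le2\mu\theta_k^2/M. \tag{3.2}
$$

For $x_k\notin X$, the second inequality uses $\psi(x^*)\le\psi(x_k)$, which gives $\|x^*-z\|\le\mu\theta_k^2/M$.

Let $\alpha=1/(2\max\{1,\theta_k\})$. Then $M\alpha^2R\le\mu/4\le\mu(1-\alpha)/2$. By (3.1), for every $i$,

$$
\begin{aligned}
q_i(\alpha(z-x_k))&\le(1-\alpha)c_i(x_k)+\alpha c_i(z)-\tfrac\mu2\alpha(1-\alpha)R^2+M\alpha^3R^3\\
&\le(1-\alpha)c_i(x_k)+\alpha c_i(z).
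\end{aligned}
$$

Suppose that $x_k$ and $x_{k+1}$ are both infeasible or both feasible. Comparing $d_k$ with $\alpha(z-x_k)$ in (2.2), and using (2.3), we get $\gamma_{k+1}\le(1-\alpha)\gamma_k$. Hence

$$
\theta_{k+1}\le\theta_k-\tfrac18\min\{1,\theta_k\}.
$$

In either phase, $\theta_k\le1/4$ is therefore reached within $8(2M^2\Delta/\mu^3)^{1/4}+11$ steps, unless the phase ends first. There is at most one change of phase. So $\theta_{k_1}\le1/4$ for some $k_1$ within the stated bound.

By (3.2), $2Me_{k_1}/\mu\le1/4$. Lemma 3.3 says that $2Me_{k+1}/\mu\le(2Me_k/\mu)^{3/2}$, which completes the proof. □

## 4 Rate of convergence

We now drop convexity. Let $x^*$ be a stationary point, and write $V^*=V(x^*)$, $a_i=\nabla c_i(x^*)$ and $e_k=\|x_k-x^*\|$. For $\tau>0$, let $J_\tau$ consist of those $i\in\mathcal I$ for which $c_i(x)\ge V^*-\tau$ at some $x$ with $\|x-x^*\|\le\tau$. If $V^*=0$, we also include the index $0$.

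**(A3)** There are constants $0<\mu\le L$ and $\tau>0$ such that $\|\nabla^2c_i(x^*)\|\le L$ for all $i$, and

$$
v^T\nabla^2\mathcal L(x^*,w)v\ge\mu
$$

whenever $w\in W$ and the unit vector $v$ satisfy

$$
\operatorname{supp}w\subset J_\tau,\qquad \Big\|\sum_iw_ia_i\Big\|\le\tau,\qquad a_i^Tv\ge-\tau\quad(i\in\operatorname{supp}w).
$$

**Remark 3.** Such constants exist if and only if, for every multiplier $w$ of $x^*$, the matrix $\nabla^2\mathcal L(x^*,w)$ is positive definite on $\{v:a_i^Tv=0,\ i\in\operatorname{supp}w\}$. This is the classical strong second-order sufficient condition (see [13]), imposed on Fritz John multipliers.

Necessity is clear. Conversely, suppose that (A3) fails for $\mu=\tau=1/j$, for every $j$, and take a limit $(w,v)$ of violating pairs. Then $w$ is a multiplier, $v^T\nabla^2\mathcal L(x^*,w)v\le0$, and $a_i^Tv\ge0$ on $\operatorname{supp}w$. Since $\sum_iw_ia_i=0$, these last inequalities are equalities, so the strong condition fails.

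The same argument shows that one choice of $\mu,L,\tau$ serves at all stationary points close to $x^*$ of all problems that are $C^2$-close to (NLP), feasible or not. Under (A2), every $\tau$ is allowed. In general, $\tau$ measures how firmly the constraints exclude directions of low curvature.

Put

$$
\kappa=\frac L\mu,\qquad r=\min\Big\{\tau,\ \frac\tau{2L},\ \Big(\frac\tau M\Big)^{1/3},\ \frac\mu{40M}\Big\}.
$$

For a nonempty set $B\subset\{0,\dots,m\}$, define its *scale*

$$
\omega(B)=\operatorname{dist}\big(0,\operatorname{conv}\{a_i:i\in B\}\big).
$$

Hoffman's constant is governed by the smallest positive scale (see [17]), which may be arbitrarily small. The next lemma needs only a gap among the scales.

**Lemma 4.1.** *Let $u\ne0$ satisfy $a_i^Tu\ge-\beta$ for all $i$ in an index set $S$, where $\beta\ge0$. Let $\omega_-,\omega_+>0$, and suppose that no scale lies in $[\omega_-,\omega_+)$. Then there is a vector $v$ with*

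$$
\|v\|\le\|u\|,\qquad a_i^Tv\ge-\omega_-\|u\|\quad(i\in S),\qquad \|v-u\|\le\beta/\omega_+ .
$$

**Proof.** Let $v$ be the projection of $u$ onto the polyhedron defined by the middle inequalities. This polyhedron contains $0$, so $\|v\|\le\|u\|$. Assume $v\ne u$. The optimality conditions give a nonempty set $B\subset S$ and numbers $\lambda_i>0$ with

$$
v-u=\sum_{i\in B}\lambda_ia_i,\qquad a_i^Tv=-\omega_-\|u\|\quad(i\in B).
$$

Every $p\in\operatorname{conv}\{a_i:i\in B\}$ satisfies $p^Tv=-\omega_-\|u\|$, and so $\|p\|\ge\omega_-$. Thus $\omega(B)\ge\omega_-$, and the gap forces $\omega(B)\ge\omega_+$. It follows that $\omega_+\sum_{i\in B}\lambda_i\le\|v-u\|$. Therefore

$$
\|v-u\|^2=\sum_{i\in B}\lambda_ia_i^T(v-u)\le\beta\sum_{i\in B}\lambda_i\le\frac\beta{\omega_+}\|v-u\|.\qquad\square
$$

**Lemma 4.2.** *Let (A1) and (A3) hold. Let $y$ be $\ell$-stationary, with $\ell\le r$ and $h:=\|y-x^*\|\le r$. Then*

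*(a) $\mu h^2\le10M\ell^3$;*

*(b) if no scale lies in $[M\ell^2,\ \kappa^2\mu\ell)$, then $\mu h\le16M\ell^2$.*

**Proof.** Put $u=y-x^*$ and assume $h>0$. Since $Mh\le L$, Taylor's theorem gives

$$
|c_i(y)-c_i(x^*)-a_i^Tu|\le Lh^2. \tag{4.1}
$$

*Step 1. Comparison of $y$ with $x^*$.* Let $w^*$ be a multiplier of $x^*$. We claim that $c_i(y)>c_i(x^*)$ for some $i\in\operatorname{supp}w^*$. Otherwise (4.1) gives $a_i^T(-u/h)\ge-Lh\ge-\tau$ on this support. Then (A3) yields

$$
\mathcal L(y,w^*)-\mathcal L(x^*,w^*)\ge\tfrac\mu2h^2-\tfrac M6h^3>0,
$$

a contradiction. The claim and (2.1) imply that $V(y)\ge V^*$, and that $f(y)>f(x^*)$ if $y$ is feasible.

*Step 2. The multiplier of $y$.* Let $w$ be this multiplier. For $i\in\mathcal I\cap\operatorname{supp}w$, Step 1 gives $c_i(y)\ge V^*-M\ell^3$. If $w_0>0$, then $y$ is feasible, so $V^*=0$ and $f(y)>f(x^*)$. Hence $\operatorname{supp}w\subset J_\tau$, and

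$$
c_i(y)-c_i(x^*)\ge-M\ell^3,\qquad a_i^Tu\ge-\beta\qquad(i\in\operatorname{supp}w), \tag{4.2}
$$

where $\beta=M\ell^3+Lh^2$. Put

$$
p=\sum_iw_ia_i,\qquad H=\nabla^2\mathcal L(x^*,w),\qquad \xi=p+Hu.
$$

Expanding $\nabla\mathcal L(y,w)$ at $x^*$, we obtain

$$
\|\xi\|\le3M\ell^2+\tfrac M2h^2,\qquad \|p\|\le Lr+\tfrac72Mr^2\le2Lr\le\tau. \tag{4.3}
$$

Suppose that $\beta>\tau h$. Since $Lh^2\le\tau h/2$, we get $\tau h<2M\ell^3$. Then $\mu h^2\le\tau h/2<M\ell^3$ and $\mu h\le(2L\ell/\tau)M\ell^2\le M\ell^2$, so both assertions hold.

We may therefore assume $\beta\le\tau h$. Then (A3) applies to $w$ and $u/h$, and gives

$$
u^THu\ge\mu h^2. \tag{4.4}
$$

*Step 3. Proof of (a).* By (4.2),

$$
-M\ell^3\le\mathcal L(y,w)-\mathcal L(x^*,w)\le\xi^Tu-\tfrac12u^THu+\tfrac M6h^3.
$$

Together with (4.3) and (4.4), this gives

$$
\mu h^2\le2M\ell^3+6M\ell^2h+\tfrac43Mh^3\le10M\max\{\ell,h\}^3.
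$$

If $h>\ell$, then $\mu\le10Mh\le\mu/4$, which is false. Hence $h\le\ell$, and (a) follows.

*Step 4. Proof of (b).* We now have $\|\xi\|\le4M\ell^2$ and, by (a), $\beta\le11\kappa M\ell^3$. Apply Lemma 4.1 with $S=\operatorname{supp}w$, $\omega_-=M\ell^2$ and $\omega_+=\kappa^2\mu\ell$. It gives a vector $v$ with

$$
\|v\|\le h,\qquad p^Tv\ge-M\ell^2h,\qquad \|u-v\|\le11M\ell^2/L.
$$

Consequently,

$$
\mu h^2\le u^THu=\xi^Tv-p^Tv+(u-v)^THu\le(4+1+11)M\ell^2h.\qquad\square
$$

A step can thus fail to be quadratic only when some scale lies roughly between the square of the error and the error itself. There are exponentially many sets $B$. However, their squared scales are rational functions of few variables, and this limits how widely they can be spread.

**Lemma 4.3.** *Let $a_0,\dots,a_m\in\mathbb R^n$ be arbitrary. Put $\bar m=m+1$ and $N=\bar m\min\{\bar m,n\}$. Suppose that the numbers $\zeta_j=\omega(B_j)^2$, $1\le j\le R$, are positive and satisfy*

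$$
\zeta_1\le\tfrac12,\qquad \zeta_{j+1}\le\zeta_j^2\quad(j<R).
$$

*Then $2^R\le(2\bar mR+1)^{N+2}$. In particular, $R=O(N\log\bar m)$ with an absolute constant.*

**Proof.** After an orthogonal change of coordinates, the vectors lie in a coordinate subspace of dimension $\min\{\bar m,n\}$. They are then described by a point $a\in\mathbb R^N$.

*Step 1. Each $\zeta_j$ is the value of a rational function.* Write the point of $\operatorname{conv}\{a_i:i\in B_j\}$ nearest to $0$ as a convex combination of as few of these vectors as possible, say $b_0,\dots,b_s$. They are affinely independent and all their weights are positive. The point is therefore also the point of their affine hull nearest to $0$. Hence

$$
\zeta_j=\frac{\det\operatorname{Gram}(b_0,\,b_1-b_0,\dots,b_s-b_0)}{\det\operatorname{Gram}(b_1-b_0,\dots,b_s-b_0)}=\frac{P_j(a)}{Q_j(a)},\qquad Q_j(a)\ne0,
$$

where an empty determinant equals $1$. The polynomials $P_j,Q_j$ have integer coefficients and degree at most $2\bar m$. For each of them, the absolute values of the coefficients sum to at most

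$$
\bar m!\,(4\bar m)^{\bar m}\le\Gamma:=(2\bar m)^{2\bar m}.
$$

*Step 2. Many distinct sums.* For $S\subset\{1,\dots,R\}$, put $\zeta^S=\prod_{j\in S}\zeta_j$. By induction,

$$
\zeta_j\le\tfrac12\zeta_1\cdots\zeta_{j-1}.
$$

Let $S\ne S'$, and suppose that the largest index at which they differ belongs to $S$. The last inequality gives $\zeta^S\le\zeta^{S'}/2$. So each of the $2^R$ numbers $\zeta^S$ exceeds the sum of all the smaller ones. As $\mathcal F$ ranges over the $2^{2^R}$ families of subsets, the sums $\sum_{S\in\mathcal F}\zeta^S$ are therefore distinct.

*Step 3. Few polynomials.* The polynomial

$$
F_{\mathcal F}=\sum_{S\in\mathcal F}\ \prod_{j\in S}P_j\prod_{j\notin S}Q_j
$$

takes the value $\prod_jQ_j(a)\cdot\sum_{S\in\mathcal F}\zeta^S$ at $a$. By Step 2, these $2^{2^R}$ polynomials are distinct.

Each has degree at most $2\bar mR$ and integer coefficients of absolute value at most $(2\Gamma)^R$. There are at most $(2\bar mR+1)^N$ possible monomials, and at most $3(2\Gamma)^R$ choices for each coefficient. Taking logarithms gives

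$$
2^R\le(2\bar mR+1)^N\log\big(3(2\Gamma)^R\big).
$$

The last factor is at most $2+R+2\bar m^2R\le(2\bar mR+1)^2$, which proves the stated inequality.

Finally, $R\le(N+2)\log(2\bar mR+1)$ and $N\le\bar m^2$ bound $R$ by a fixed polynomial in $\bar m$. Substituting that bound into the logarithm gives $R=O(N\log\bar m)$. □

We can now prove the main result.

**Theorem 4.4.** *Let (A1) hold, and let $x^*$ be a stationary point satisfying (A3). Suppose that*

$$
e_{k_0}\le r/4,\qquad \|d_k\|\le r/2\quad(k\ge k_0). \tag{4.5}
$$

*Such an index $k_0$ exists whenever $\{x_k\}$ is bounded and has $x^*$ as an accumulation point. Then $x_k\to x^*$, and*

$$
e_{k+1}^2\le80\,\frac M\mu\,e_k^3\qquad\text{for all }k\ge k_0. \tag{4.6}
$$

*Moreover,*

$$
e_{k+1}\le64\,\frac M\mu\,e_k^2 \tag{4.7}
$$

*holds for all $k\ge k_0$ with at most*

$$
E=C\big(m\min\{m,n\}\log(2m)+\log\log(4\kappa)\big)
$$

*exceptions, where $C$ is an absolute constant.*

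**Proof.** The assertion about the existence of $k_0$ follows from Theorem 3.2, since $d_k\to0$.

Let $k\ge k_0$ and suppose $e_k\le r/4$. Then $e_{k+1}\le r$. Lemmas 3.1 and 4.2(a) give

$$
e_{k+1}^2\le\frac{10M}\mu\|d_k\|^3\le\tfrac14\|d_k\|^2 .
$$

Since $\|d_k\|\le e_k+e_{k+1}$, it follows that $\|d_k\|\le2e_k$. So $x_{k+1}$ is $2e_k$-stationary, and (4.6) holds at $k$. With $t_k=80Me_k/\mu$, we have

$$
t_k\le\tfrac12,\qquad t_{k+1}\le t_k^{3/2}. \tag{4.8}
$$

In particular $e_{k+1}\le r/4$. By induction, (4.6) and (4.8) hold for all $k\ge k_0$, and $x_k\to x^*$.

Call $k\ge k_0$ *exceptional* if (4.7) fails. Then $e_k>0$, and Lemma 4.2(b) with $\ell=2e_k$ shows that some set $B_k$ satisfies

$$
\frac{t_k^2}{1600}\le\frac M{\mu^2}\,\omega(B_k)<\frac{\kappa^2t_k}{40}.
$$

By (4.8), at most $1+\log_{3/2}\log(40\kappa^4)$ indices $k\ge k_0$ have $t_k>1/(40\kappa^4)$. For every other exceptional index, the number $\zeta_k=(M\omega(B_k)/\mu^2)^2$ satisfies

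$$
t_k^8\le\zeta_k\le t_k .
$$

List these remaining indices in increasing order and keep every seventh one, starting with the first. If $k<k'$ are both kept, then $k'\ge k+7$. Since $(3/2)^7>16$,

$$
\zeta_{k'}\le t_{k'}\le t_k^{16}\le\zeta_k^2 .
$$

Lemma 4.3, applied to the vectors $(M/\mu^2)a_i$, shows that only $O(m\min\{m,n\}\log(2m))$ indices are kept. This proves the bound on the number of exceptions. □

In particular, the convergence is eventually Q-quadratic in each of the three outcomes, including at a solution that has no Lagrange multiplier.

**Corollary 4.5.** *Let (A1) and (A2) hold, let $x^*$ and $\Delta$ be as in Section 3, and let $L=\max_i\|\nabla^2c_i(x^*)\|$. For $0<\varepsilon\le\mu/(4M)$, put $Z=\log(\mu/(M\varepsilon))$. From any starting point, $e_k\le\varepsilon$ whenever*

$$
k\ge20\Big(\frac{M^2\Delta}{\mu^3}\Big)^{1/4}+26+\min\big\{\log_{3/2}Z,\ \log Z+E\big\}.
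$$

**Proof.** The first term in the minimum comes from Theorem 3.4. For the second, (A3) holds with every $\tau$, so we may take $r=\mu/(40M)$. Theorem 3.4 gives $e_k\le r/4$ for all $k\ge k_1+3$. Hence (4.5) holds with $k_0=k_1+3$.

The sequence $t_k$ is nonincreasing from $k_0$ on, and (4.7) implies $t_{k+1}\le t_k^2$. After $j$ nonexceptional steps we therefore have $e_k\le(\mu/M)2^{-2^j}$. This is at most $\varepsilon$ when $j\ge\log Z$. □

**Remark 4.** Once (4.5) holds, the proof of Theorem 4.4 uses only that $x_{k+1}$ is $\|d_k\|$-stationary. Its rate estimates hold for any iteration with this property.

## 5 An example and a lower bound

We first show that the linearized subproblem does not admit a bound like that of Corollary 4.5.

**EXAMPLE 1.** For $0\le\eta\le1/16$, consider

$$
\min\ x+x^2\quad\text{s.t.}\quad x^2-\eta\le0,\qquad x_0=-\tfrac13 .
$$

The solution is $x^*=-\sqrt\eta$, and Corollary 4.5 applies with constants bounded independently of $\eta$.

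At a point $x\in(-1/2,-\sqrt\eta)$, the modified QP of [5, 18] has the constraint $x^2-\eta+2xd\le s$, with a shift $s\in[0,x^2-\eta]$. For any positive Hessian approximation, its objective is increasing on $d\ge0$. Its solution thus satisfies

$$
0\le d\le\frac{x^2-\eta}{2|x|}.
$$

With any step length in $[0,1]$, the next iterate stays in the same interval and has modulus at least $|x|/2$. Hence $e_k\ge2^{-k}/3-\sqrt\eta$. If $\eta\le\varepsilon^2$, accuracy $\varepsilon$ requires at least $\log(1/(6\varepsilon))$ iterations.

We next show that no method avoids exceptional steps. A *deterministic method* chooses $x_k$ as an arbitrary function of $x_0$ and of the values and all derivatives of $c_0,\dots,c_m$ at $x_0,\dots,x_{k-1}$.

**Theorem 5.1.** *There is an absolute constant $c\in(0,1)$ with the following property. For every $m\ge2$, every $\varepsilon_0\in(0,1]$ and every deterministic method, there are a feasible problem (NLP) with $n=m$ and a starting point such that:*

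1. *all the functions are $C^\infty$, and their Hessians are $1$-Lipschitz and lie between $I$ and $3I$;*
2. *the constraint gradients are linearly independent at the solution $x^*$, and $\|x_0-x^*\|\le2\varepsilon_0$;*
3. *$\|x_k-x^*\|\ge(c\,\varepsilon_0)^{(3/2)^k}$ for $0\le k\le m-1$.*

**Proof.** We use a resisting oracle in the sense of Nemirovsky and Yudin [15]. Put $N=m-1$ and write $x=(y,s)\in\mathbb R^N\times\mathbb R$.

*Step 1. A family of problems.* Fix a smooth function $\chi_0$ such that $\chi(y)=\chi_0(\|y\|^2)$ equals $1$ for $\|y\|\le1/4$ and $0$ for $\|y\|\ge1/3$. The operator norms of its second and third derivatives are bounded independently of $N$. Choose an absolute constant $\gamma\in(0,1/16]$ with $\gamma\|\nabla^2\chi\|\le1$ and $\gamma\|\nabla^3\chi\|\le1$ everywhere.

For $j\ge1$, define positive numbers $\varepsilon_j$ and $g_j$ by

$$
g_j=2^{j+2}\varepsilon_j,\qquad g_j\varepsilon_j=\gamma\,\varepsilon_{j-1}^3. \tag{5.1}
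$$

Then $\varepsilon_j\le\varepsilon_{j-1}/10$. For bits $b_1,\dots,b_N\in\{0,1\}$, put $z_0=0$ and $z_j=(b_1\varepsilon_1,\dots,b_j\varepsilon_j,0,\dots,0)$. We have

$$
\|z_N-z_j\|\le\varepsilon_j/9. \tag{5.2}
$$

Define

$$
\begin{aligned}
f(y,s)&=\|y\|^2+s^2+s,\\
c_m(y,s)&=\|y\|^2+s^2-s,\\
c_j(y,s)&=c_m(y,s)-g_jy_j+b_jg_j\varepsilon_j\,\chi\Big(\frac{y-z_{j-1}}{\varepsilon_{j-1}}\Big),\qquad1\le j\le N.
\end{aligned}
$$

We call the last term the $j$th bump. By (5.1), its second and third derivatives have norm at most $1$. This proves assertion 1.

*Step 2. The solution.* Let $s^*\in[0,2\|z_N\|^2]$ be the smaller root of $s^2-s+\|z_N\|^2=0$, and put $x^*=(z_N,s^*)$. By (5.2), every factor $\chi$ equals $1$ near $x^*$, so all the constraints are active there. Their gradients are independent, because $g_j>0$ and $2s^*-1\ne0$.

Put $\Lambda=(1+2s^*)/(1-2s^*)\ge1$. Substitution shows that the KKT conditions hold with

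$$
\lambda_j=(1+\Lambda)b_j2^{-j-1}\quad(j\le N),\qquad \lambda_m=\Lambda-\sum_{j\le N}\lambda_j\ge0.
$$

By convexity, $x^*$ is the solution. Take $x_0=(\varepsilon_0,0,\dots,0)$. Assertion 2 follows.

*Step 3. Choice of the bits.* Let $U_j=\{(y,s):\|y-z_j\|<\varepsilon_j/2\}$. These sets decrease with $j$, and $x_0\notin U_0$. Near a point outside $U_j$, all bumps of index greater than $j$ vanish. The information obtained at that point therefore depends only on $b_1,\dots,b_j$.

Suppose that $b_1,\dots,b_{k-1}$ have been chosen so that $x_j\notin U_j$ for all $j<k$. Then $x_k$ is determined, whatever the remaining bits are. The two candidates for $U_k$, corresponding to $b_k=0$ and $b_k=1$, are disjoint. Choose $b_k$ so that $x_k\notin U_k$. After all the bits have been chosen, (5.2) gives

$$
\|x_k-x^*\|\ge\varepsilon_k/2-\varepsilon_k/9\ge\varepsilon_k/3\qquad(0\le k\le N).
$$

Finally, (5.1) yields

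$$
\Big(\frac23\Big)^k\log\frac1{\varepsilon_k}=\log\frac1{\varepsilon_0}+\frac12\sum_{j=1}^k\Big(\frac23\Big)^j\log\frac{2^{j+2}}\gamma .
$$

The sum is bounded by an absolute constant. This proves assertion 3. □

Theorem 5.1 shows that the order $3/2$ in Theorems 3.4 and 4.4 is optimal among bounds independent of $m$ and $n$.

It also shows that the additive term in Corollary 4.5 is needed. Fix $\varepsilon_0$, and suppose that a deterministic method always reaches accuracy $\varepsilon$ on these problems within $\log\log(1/\varepsilon)+E(m)$ evaluations. Taking $\varepsilon$ just below $(c\varepsilon_0)^{(3/2)^{m-1}}$ gives

$$
E(m)\ge\big(1-\log\tfrac32\big)m-O(1)\ge0.41\,m-O(1).
$$

For strongly convex problems with fixed $\mu,L,M$, a start near the solution and $n\ge m$, the worst-case cost of degeneracy therefore lies between $\Omega(m)$ and $O(m^2\log(2m))$ evaluations. We have not closed this gap. Nor do we claim that the initial phase in Theorem 3.4 is optimal, since acceleration improves it in the unconstrained case [2].

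## REFERENCES

[1] M. Anitescu. *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming.* SIAM Journal on Optimization, **12** (2002), 949–978.

[2] Y. Arjevani, O. Shamir and R. Shiff. *Oracle complexity of second-order methods for smooth convex optimization.* Mathematical Programming, **178** (2019), 327–360.

[3] A. Auslender, R. Shefi and M. Teboulle. *A moving balls approximation method for a class of smooth constrained minimization problems.* SIAM Journal on Optimization, **20** (2010), 3232–3259.

[4] J.V. Burke, F.E. Curtis and H. Wang. *A sequential quadratic optimization algorithm with rapid infeasibility detection.* SIAM Journal on Optimization, **24** (2014), 839–872.

[5] J.V. Burke and S.P. Han. *A robust sequential quadratic programming method.* Mathematical Programming, **43** (1989), 277–303.

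[6] R.H. Byrd, F.E. Curtis and J. Nocedal. *Infeasibility detection and SQP methods for nonlinear optimization.* SIAM Journal on Optimization, **20** (2010), 2281–2299.

[7] Y.-H. Dai, X.-W. Liu and J. Sun. *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs.* arXiv:1807.02900 (2018).

[8] Y.-H. Dai and L. Zhang. *Optimization with least constraint violation.* arXiv:2010.02493 (2020).

[9] D. Fernández and M. Solodov. *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems.* Mathematical Programming, **125** (2010), 47–73.

[10] M. Fukushima, Z.-Q. Luo and P. Tseng. *A sequential quadratically constrained quadratic programming method for differentiable convex minimization.* SIAM Journal on Optimization, **13** (2003), 1098–1119.

[11] H. Gfrerer and D. Klatte. *Lipschitz and Hölder stability of optimization problems and generalized equations.* arXiv:1611.08227 (2016).

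[12] A.J. Hoffman. *On approximate solutions of systems of linear inequalities.* Journal of Research of the National Bureau of Standards, **49** (1952), 263–265.

[13] M. Kojima. *Strongly stable stationary solutions in nonlinear programs.* In: Analysis and Computation of Fixed Points, S.M. Robinson, ed., Academic Press (1980), 93–138.

[14] Y. Nabou and I. Necoara. *Moving higher-order Taylor approximations method for smooth constrained minimization problems.* arXiv:2402.15022 (2024).

[15] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).

[16] Yu. Nesterov and B.T. Polyak. *Cubic regularization of Newton method and its global performance.* Mathematical Programming, **108** (2006), 177–205.

[17] J. Peña, J.C. Vera and L.F. Zuluaga. *New characterizations of Hoffman constants for systems of linear constraints.* Mathematical Programming, **187** (2021), 79–109.

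[18] C. Shen, W. Xue and D. Pu. *A filter SQP algorithm without a feasibility restoration phase.* Computational and Applied Mathematics, **28** (2009), 167–194.

[19] V. Strassen. *Polynomials with rational coefficients which are hard to compute.* SIAM Journal on Computing, **3** (1974), 128–149.

[20] S.A. Vavasis and Y. Ye. *A primal-dual interior point method whose running time depends only on the constraint matrix.* Mathematical Programming, **74** (1996), 79–120.

[21] S.J. Wright. *Superlinear convergence of a stabilized SQP method to a degenerate solution.* Computational Optimization and Applications, **11** (1998), 253–275.
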